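# Minimax Rates for Balanced Policy Evaluation and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a class $\Pi$ of decision policies can be evaluated and learned from $n$ observational records. The propensities are unknown and at least $1/\alpha$, and the mean outcomes lie in the reproducing kernel Hilbert space of a bounded kernel. For this model, Kallus (2018) stated error and regret bounds of order $\alpha(\mathfrak R_n(\Pi)+n^{-1/2})$, where $\mathfrak R_n$ is Rademacher complexity. We show that the minimax sample regret is of order
$$\overline{\mathfrak R}_k(\Pi)/\sqrt k,\qquad k=\lceil\sqrt{n/\alpha}\,\rceil ,$$
where $\overline{\mathfrak R}_k$ is the largest Rademacher complexity on $k$ points. This holds for every policy class and has no logarithmic factors. The minimax error of uniform evaluation is the same quantity plus $\sqrt{\alpha/n}$. For a class of complexity $n^{-1/p}$ with $p>2$, the rate is $(\alpha/n)^{1/4+1/(2p)}$, which is polynomially faster than both the earlier bound and the bound from kernel regression. The rate is attained by balancing weights that use neither the propensities nor $\alpha$. We also show that the earlier finite-sample bound is false for the weights for which it was stated, and we prove a stronger form of it for the new weights.

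## 1 Introduction

Records of past decisions can guide the choice of a personalized policy only after a correction for the way those decisions were made. Balancing weights make this correction without a model for the historical policy. Kallus [13] introduced them to policy learning. His main theorem bounds their error, uniformly over a policy class, by the Rademacher complexity of the class on $n$ points.

This paper finds the optimal bound under the assumptions of that theorem. The smoothness that makes balancing possible also limits how much of the policy class matters, so that only its complexity on about $\sqrt{n/\alpha}$ points counts. We construct weights that exploit this, derive regret bounds, and prove a matching lower bound for every class. All proofs are in Appendix A.

### 1.1 Setting, Notation, and Problem Description

We observe iid triples $(X_i,T_i,Y_i)$, $i\le n$. Here $X_i\in\mathcal X\subseteq\mathbb R^d$ are covariates, $T_i\in[m]$ is one of $m\ge2$ treatments, and $Y_i=Y_i(T_i)$ is a cost. Write
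$$\varphi_t(x)=\mathbb P(T=t\mid X=x),\qquad \mu_t(x)=\mathbb E[Y(t)\mid X=x],\qquad \epsilon_i=Y_i-\mu_{T_i}(X_i).$$
A policy $\pi$ maps $\mathcal X$ to probability vectors on $[m]$. Its sample and population average effects are
$$\operatorname{SAPE}(\pi)=\frac1n\sum_{i,t}\pi_t(X_i)\mu_t(X_i),\qquad \operatorname{PAPE}(\pi)=\mathbb E\sum_t\pi_t(X)\mu_t(X).$$
The sample regret of $\hat\pi$ relative to a class $\Pi$ is $\widehat R_\Pi(\hat\pi)=\operatorname{SAPE}(\hat\pi)-\inf_\Pi\operatorname{SAPE}$. The population regret $R_\Pi$ is defined in the same way from PAPE.

The following are the assumptions of [13, Thm. 6(a)].

**Assumption 1 (Unconfoundedness and boundedness).** For each $t$, $Y(t)$ is independent of $T$ given $X$. Also $|\epsilon_i|\le B$, and we are given positive semidefinite kernels with $\mathcal K_t(x,x)\le\Gamma^2$.

**Assumption 2 (Specification).** $\|\mu\|:=\max_t\|\mu_t\|_{\mathcal K_t}<\infty$, where $\|\cdot\|_{\mathcal K_t}$ is the reproducing kernel Hilbert space (RKHS) norm. We write $D=\Gamma\|\mu\|+B$.

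**Assumption 3 (Strong overlap).** $\varphi_t(X)\ge1/\alpha$ almost surely for each $t$.

Assumption 3 forces $\alpha\ge m$. Whenever it is used, we take $n\ge\alpha$ and set $k=\lceil\sqrt{n/\alpha}\,\rceil$, so that $1/k\le\sqrt{\alpha/n}\le2/k$.

Let $\rho_i$ be independent fair signs and $\xi_i$ independent standard Gaussians, and put $\|g\|_n^2=\frac1n\sum_i g(X_i)^2$. For a class $\mathcal G$ of real functions, define
$$\widehat{\mathfrak R}_n(\mathcal G)=\mathbb E_\rho\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\rho_ig(X_i),\qquad \mathfrak R_n=\mathbb E\,\widehat{\mathfrak R}_n,\qquad \overline{\mathfrak R}_n=\sup_{X_{1:n}\in\mathcal X^n}\widehat{\mathfrak R}_n .$$
As in [13], a complexity of $\Pi$ means the sum of the complexities of the coordinate classes $\Pi_t=\{\pi_t:\pi\in\Pi\}$.

The letter $C$ denotes universal constants. We assume measurability of suprema over $\Pi$. We also write as though minimizers exist; using near-minimizers only adds the corresponding optimization error.

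### 1.2 Existing Approaches and Related Work

*Propensity weighting.* For classes of VC dimension $v$, regret of order $\sqrt{v/n}$ is attained by inverse propensity weighting with known propensities [14]. Doubly robust scores attain it when the nuisance estimates converge fast enough [2, 22]. With known propensities, pessimism gives guarantees that need overlap only for the comparator policy [11]. The assumptions above give no rate for estimating $\varphi$.

*Balancing.* Kallus [13] minimizes a worst-case mean square error separately for each policy. His Theorem 6(a) states a uniform error bound with leading term $\alpha m\,\mathfrak R_n(\Pi)$, and his Corollary 7 deduces regret bounds. Leete et al. [15] state bounds of the same form for censored outcomes. For a single policy in an RKHS model, Hirshberg et al. [9] prove efficiency, and Mou et al. [18] prove instance optimality without overlap.

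*Regression.* For fixed $\alpha$, kernel ridge regression has $L_2$ error of order $n^{-1/4}$ for any bounded kernel (see [16] for the effect of covariate shift). The plug-in estimate therefore evaluates all policies at that rate.

*General theory.* Juditsky and Nemirovski [12] design families of linear estimates by convex optimization. Hu and Peale [10] show that learning can be easier when both the truth and the benchmark are restricted. Di et al. [7] characterize the sample complexity of convex offline bandits through a modulus, up to doubly logarithmic factors.

For a general class under Assumptions 1–3, the best rate we know of in this literature is the smaller of $\mathfrak R_n(\Pi)+n^{-1/2}$ and $n^{-1/4}$.

### 1.3 A Class-Wide Approach to Balance

**Limits of the existing bounds.** There are three.

1. The Rademacher bound uses the outcome model only to control bias, and the regression bound ignores the policy class. Even their minimum can be polynomially too large.
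2. The bound of [13] is linear in $\alpha$, although a mean of $n/\alpha$ observations has error of order $\sqrt{\alpha/n}$.
3. Weights fitted separately to each policy can form a much richer class than the policies do. This invalidates the bound of [13] for its own estimator (Theorem 1).

**Our approach.** We choose the weights for the whole class at once and penalize their own Rademacher complexity. Our main results are the upper bounds in Theorem 2 and Corollary 4 and the matching lower bound in Theorem 5. The table gives rates for uniform evaluation and sample regret, with $m=2$, fixed $\alpha$, and fixed $d\ge3$.

| Policy class | Rademacher bound | Regression bound | This paper |
|---|---|---|---|
| Lipschitz stochastic policies on $[0,1]^d$ | $n^{-1/d}$ | $n^{-1/4}$ | $n^{-1/4-1/(2d)}$ (optimal) |
| Monotone rules, $X$ uniform on $[0,1]^d$ | at best $n^{-1/d}$ | $n^{-1/4}$ | $n^{-1/4-1/(4(d-1))}$ |

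Several ingredients come from earlier work. Estimating each link of a chain at its own confidence level is the method of Bartl and Mendelson [3] for uniform mean estimation. We use the decomposition theorems of Bednorz and Latała [4] and of Bednorz and Martynek [5, 21]. Our entropy estimate is of the kind proved by Rudelson and Vershynin [20], and we derive it with the halving argument of Alon et al. [1]. The lower bound compares the widths of a prior and of its posterior mean, as Maiti et al. [17] do for linear bandits.

## 2 Balanced Evaluation

For weights $W\in\mathbb R^n$, let $\hat\tau_W=\frac1n\sum_iW_iY_i$. The *imbalance* of $W$ for $\pi$ is
$$\mathfrak B(W,\pi)=\sum_{t=1}^m\Big\|\frac1n\sum_{i=1}^n\big(W_i\mathbb I[T_i=t]-\pi_t(X_i)\big)\mathcal K_t(X_i,\cdot)\Big\|_{\mathcal K_t}.$$
It is the largest conditional bias of $\hat\tau_W$ over $\|\mu\|\le1$. For a map $W:\Pi\to\mathbb R^n$, define
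$$\operatorname{Err}(W)=\sup_{\pi\in\Pi}|\hat\tau_{W(\pi)}-\operatorname{SAPE}(\pi)|.$$

### 2.1 Balancing One Policy at a Time

The weights of [13], which we call $W^{\rm sep}(\pi)$, minimize squared worst-case bias plus $n^{-2}W^\top\Lambda W$ over nonnegative weights that sum to $n$. The proof of Theorem 6(a) there bounds $\sum_iW_i^{\rm sep}(\pi)\epsilon_i$ for a fixed $\pi$ and then uses the bound for all $\pi$ at once. This step cannot be repaired.

**Theorem 1.** For every large $q$ and $n=4q^2$, there are kernels, a distribution, and a finite policy class satisfying Assumptions 1–3 with $m=\alpha=2$, $\Gamma=B=1$, $\mu=0$, and $\mathfrak R_n(\Pi)\le4/\sqrt n$, such that the weights of [13] with $\Lambda=I$ and unit norm scalings obey
$$\mathbb P\big(\operatorname{Err}(W^{\rm sep})\ge n^{-1/4}/50\big)\to1\qquad\text{as }q\to\infty.$$

The finite-sample inequality in [13, Thm. 6(a)] asserts an error of $O(n^{-1/2})$ on these instances. In the construction, the nonnegativity constraint turns a change of order $n^{-1/4}$ in the policy into a change of order one in the weights.

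### 2.2 Evaluation Using Class-Wide Weights

For a confidence parameter $\ell\ge1$, let $W^*$ minimize
$$\mathfrak U_\ell(W)=\sup_{\pi\in\Pi}\mathfrak B(W(\pi),\pi)+\frac\Gamma n\,\mathbb E_\rho\sup_{\pi\in\Pi}|\rho^\top W(\pi)|+\frac{\Gamma\sqrt\ell}n\sup_{\pi\in\Pi}\|W(\pi)\|_2\tag{1}$$
over all maps $W:\Pi\to\mathbb R^n$. The weights may be negative and need not sum to $n$.

The program is convex. It depends on the data only through the *design* $(X_{1:n},T_{1:n})$, and it does not involve $\varphi$, $\alpha$, $B$, or $\|\mu\|$. It can be approximated arbitrarily well by using a finite net of the values $\pi(X_{1:n})$.

**Lemma 1.** Suppose Assumptions 1 and 2 hold, and let $W$ depend only on the design. Conditionally on the design,
$$\operatorname{Err}(W)\le3(D/\Gamma)\,\mathfrak U_\ell(W)$$
holds in expectation, and also with probability at least $1-e^{-\ell}$.

### 2.3 Uniform Rates of Evaluation

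The analysis uses a Gaussian complexity in which the class may first be coarsened, at a price:
$$\widehat{\mathfrak C}_k(\mathcal G)=\inf_{\emptyset\ne\mathcal G'\subseteq\mathcal G}\Big\{\mathbb E_\xi\sup_{g\in\mathcal G'}\frac1{\sqrt n}\sum_{i=1}^n\xi_ig(X_i)+\sqrt k\,\sup_{g\in\mathcal G}\inf_{g'\in\mathcal G'}\|g-g'\|_n\Big\}.$$
Although it is defined on $n$ points, it is controlled by the behavior of the class on $k$ points.

**Lemma 2.** For every uniformly bounded class $\mathcal G$, all positive integers $n,k$, and all $X_{1:n}$,
$$\widehat{\mathfrak C}_k(\mathcal G)\le C\sqrt k\;\overline{\mathfrak R}_k(\mathcal G).$$

Section 3 applies the next theorem to differences of policies. We therefore let $\Pi$ be any class of maps $\mathcal X\to\mathbb R^m$ for which $r=\sum_t\sup_{\pi,x}|\pi_t(x)|$ is finite. For a policy class, $r\le m$.

**Theorem 2.** Suppose Assumptions 1 and 2 hold. Let $\nu\in(0,1)$ and $\ell=\log(4m/\nu)$. Conditionally on $X_{1:n}$, the following hold with probability at least $1-\nu$.

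(a) Under Assumption 3,
$$\operatorname{Err}(W^*)\le CD\sqrt{\frac\alpha n}\Big(\widehat{\mathfrak C}_k(\Pi)+r\sqrt\ell\Big),$$
and consequently
$$\operatorname{Err}(W^*)\le CD\Big(\frac{\overline{\mathfrak R}_k(\Pi)}{\sqrt k}+r\sqrt{\frac{\alpha\ell}n}\Big).$$

(b) If each $\pi_t\in\Pi_t$ vanishes wherever $\varphi_t$ does, then, with $0/0=0$,
$$\operatorname{Err}(W^*)\le CD\sqrt\ell\,\sum_{t=1}^m\Big(\widehat{\mathfrak R}_n\big(\Pi_t/\sqrt{\varphi_t}\big)+\frac1{\sqrt n}\sup_{\pi\in\Pi}\big\|\pi_t/\sqrt{\varphi_t}\big\|_n\Big).$$

For the weights computed with $\ell=1$, these bounds, with $\ell=1$, hold for $\mathbb E[\operatorname{Err}(W^*)\mid X_{1:n}]$.

Part (b) needs no lower bound on the propensities. Under Assumption 3, its right side is at most $CD\sqrt{\alpha\ell}\,(\widehat{\mathfrak R}_n(\Pi)+m/\sqrt n)$ for a policy class. McDiarmid's inequality gives $\widehat{\mathfrak R}_n(\Pi)\le\mathfrak R_n(\Pi)+m\sqrt{\ell/n}$ with probability at least $1-e^{-\ell}$. So $W^*$ satisfies a bound of the form stated in [13], with the leading factor $\alpha m$ reduced to $\sqrt\alpha$.

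Part (a) improves the rate in $n$. In the imbalance norm, the whole unit ball of $\|\cdot\|_n$ is covered by $e^{Ck}$ balls of radius $k^{-1/2}$. Balancing all their centers costs $\sqrt{\alpha k/n}$, which is again of order $k^{-1/2}$. Coarsening a policy by $\eta$ thus costs only $\eta/\sqrt k$, where the usual argument charges $\eta$.

**Example 1.** If $\overline{\mathfrak R}_j(\Pi)\asymp j^{-1/p}$ with $p>2$, part (a) gives the rate $(\alpha/n)^{1/4+1/(2p)}$. This exponent exceeds both $1/p$ and $1/4$. Binary stochastic policies that are 1-Lipschitz on $[0,1]^d$, $d\ge3$, have $p=d$. For $d=4$, both earlier bounds are $n^{-1/4}$, and the new one is $n^{-3/8}$.

**Example 2.** Let $X$ be uniform on $[0,1]^d$ with $d\ge3$, let $m=2$, and let $\pi_1$ range over indicators of coordinatewise upper sets. The class shatters every antichain in the sample, so $\mathfrak R_n(\Pi)\gtrsim n^{-1/d}$.

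The grid of side $1/q$ has at most $4^{q^{d-1}}$ upper sets, and any upper set agrees with one of them outside $dq^{d-1}$ cubes. With probability tending to one, every cube has empirical mass at most $2q^{-d}$, for all dyadic $q\le k^{1/(d-1)}$. Dudley's bound then gives $\widehat{\mathfrak C}_k(\Pi)\lesssim_d k^{1/2-1/(2(d-1))}$. The first inequality of part (a) yields the rate $(\alpha/n)^{1/4+1/(4(d-1))}$.

Without specification, [13, Thm. 6(b)] states consistency for classes with $\mathfrak R_n(\Pi)\to0$. Like a universally consistent regression, the new weights need no condition on the class.

**Corollary 3.** Suppose Assumptions 1 and 3 hold, $\mathbb E\mu_t(X)^2<\infty$, and each RKHS is dense in $L_2(P_X)$, as it is for $C_0$-universal kernels. With $\ell=\sqrt n$, we have $\operatorname{Err}(W^*)=o_p(1)$ for every policy class.

## 3 Balanced Learning

Regret depends only on differences between policies. Fix $\pi^0\in\Pi$, solve (1) with $\ell=1$ for the class $\Pi-\pi^0$, and let
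$$\hat\pi\in\operatorname*{argmin}_{\pi\in\Pi}\ \hat\tau_{W^*(\pi-\pi^0)}.\tag{2}$$

### 3.1 Regret Bounds

For a rich class, SAPE and PAPE can differ by more than the error in Theorem 2. A leave-one-out construction in the style of [8] avoids this difference. It defines a randomized policy $\tilde\pi$, which need not belong to $\Pi$. To treat a new unit with covariates $x$:

1. Draw independent fair bits $H_1,\dots,H_n$, and set $X_{n+1}=x$ and $H_{n+1}=1$. Erase the treatments and outcomes of the units with $H_i=1$, and put the $n+1$ units in random order.
2. Solve (1) and (2) on these units. Multiply the target value $(\pi-\pi^0)(X_i)$ by $H_i$, and allow nonzero weights only where $H_i=0$.
3. Apply the selected policy at $x$.

**Corollary 4.** Under Assumptions 1–3, for every policy class:

(a) $\mathbb E\,\widehat R_\Pi(\hat\pi)\le CD\,\overline{\mathfrak R}_k(\Pi)/\sqrt k$.

(b) $\mathbb E\,R_\Pi(\hat\pi)\le CD\,\overline{\mathfrak R}_k(\Pi)/\sqrt k+2\Gamma\|\mu\|\,\mathfrak R_n(\Pi)$.

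(c) $\mathbb E\,R_\Pi(\tilde\pi)\le CD\,\overline{\mathfrak R}_k(\Pi)/\sqrt k$.

For deterministic binary policies of VC dimension $v$, the common term is of order $D\min\{\sqrt{\alpha v/n},(\alpha/n)^{1/4}\}$. No regularity of $\varphi$ is needed.

### 3.2 Minimax Lower Bounds

Define the minimax sample regret by
$$\mathcal M^{\rm reg}_n(\Pi)=\sup_{\mathcal K_{1:m}}\ \inf_{\hat\pi}\ \sup_P\ \mathbb E\,\widehat R_\Pi(\hat\pi).$$
The kernels range over those with $\Gamma=1$. The infimum is over all learners, possibly randomized, with values in $\Pi$. The distribution $P$ ranges over those satisfying Assumptions 1–3 with $\|\mu\|\le B$. Define $\mathcal M^{\rm eval}_n(\Pi)$ in the same way, for arbitrary estimators $\hat\tau(\cdot)$ and the loss $\sup_\pi|\hat\tau(\pi)-\operatorname{SAPE}(\pi)|$.

**Theorem 5.** For every nonempty policy class and all $n\ge\alpha\ge m$,
$$\frac B{160\,m}\,\frac{\overline{\mathfrak R}_k(\Pi)}{\sqrt k}\le\mathcal M_n^{\rm reg}(\Pi)\le CB\,\frac{\overline{\mathfrak R}_k(\Pi)}{\sqrt k},$$
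$$\frac B{Cm}\Big(\frac{\overline{\mathfrak R}_k(\Pi)}{\sqrt k}+\frac1k\Big)\le\mathcal M_n^{\rm eval}(\Pi)\le CB\Big(\frac{\overline{\mathfrak R}_k(\Pi)}{\sqrt k}+\frac mk\Big).$$
The lower bounds hold for a Gaussian kernel of suitable bandwidth, even if $\varphi$ and $P_X$ are known. The first lower bound also holds for population regret.

So, for a fixed number of treatments, knowing the propensities does not improve the minimax rate for any policy class.

## 4 Conclusion

Under the assumptions of the balanced policy learner, the optimal rate is set by the Rademacher complexity of the policy class on $\sqrt{n/\alpha}$ points. One convex balancing program attains this rate without knowledge of the propensities.

The optimality is in the worst case over bounded kernels and covariate distributions, and our upper and lower bounds differ in their dependence on $m$. We do not claim that the population bounds in Corollary 4(b) and (c) are optimal for every class. The program has one weight vector for each policy in a net, so it can be exponentially large. It remains open whether the same rate can be reached with nonnegative weights, or with few calls to a classification oracle.

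## A Omitted Proofs

For bounded $A\subset\mathbb R^n$, write $\mathsf g(A)=\mathbb E\sup_{a\in A}\xi^\top a$ and $\mathsf b(A)=\mathbb E\sup_{a\in A}\rho^\top a$. We use five published results.

**(F1) Majorizing measures, chaining, and Sudakov's bound** [21, Ch. 2]. There are sets $A_s\subseteq A$ with $|A_s|\le2^{2^s}$ and $\sup_a\sum_{s\ge0}2^{s/2}\operatorname{dist}(a,A_s)\le C\mathsf g(A)$. Conversely, any sets $A_s\subseteq A$ with $\log|A_s|\le C2^s$ satisfy
$$\mathsf g(A)\le C'\Big(\operatorname{diam}A+\sup_a\sum_s2^{s/2}\operatorname{dist}(a,A_s)\Big).$$
An $\eta$-separated subset of $A$ has log-cardinality at most $C\mathsf g(A)^2/\eta^2$.

**(F2) Bernoulli decomposition** [4]. There are sets $A_1,A_2$ with $A\subseteq A_1+A_2$, $\mathsf g(A_1)\le C\mathsf b(A)$, and $\sup_{A_2}\|a\|_1\le C\mathsf b(A)$.

**(F3) Empirical process decomposition** [5; 21, Thm. 6.8.3]. Let $\mathcal F\subset L_2(Q)$ be a countable class of mean-zero functions, let $Z_i$ be iid from $Q$, and put $\Sigma=\mathbb E\sup_f|\sum_{i\le k}f(Z_i)|$. Then $\mathcal F\subseteq\mathcal F_1+\mathcal F_2$, where
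$$\gamma_2(\mathcal F_1,L_2(Q))\le C\Sigma/\sqrt k,\qquad\mathbb E\sup_{f\in\mathcal F_2}\sum_{i\le k}|f(Z_i)|\le C\Sigma .$$
Here $\gamma_2$ is the infimum of $\sup_f\sum_s2^{s/2}\operatorname{diam}(\text{level-}s\text{ cell of }f)$ over increasing sequences of partitions with one cell at level $0$ and at most $2^{2^s}$ cells at level $s$.

**(F4) Bernstein's inequality in Hilbert space** [19]. If the $\zeta_i$ are independent and centered, with $\|\zeta_i\|\le L$ and $\sum_i\mathbb E\|\zeta_i\|^2\le v$, then $\mathbb P(\|\sum_i\zeta_i\|\ge z)\le2\exp(-z^2/(2v+2Lz/3))$.

**(F5) Convex concentration** [6, Thm. 6.10]. A convex $L$-Lipschitz function of independent $[-B,B]$-valued variables exceeds its mean by more than $2BL\sqrt{2\ell}$ with probability at most $e^{-\ell}$.

We also use *contraction*: $\mathbb E\sup_{a\in A}\sum_ic_i\rho_ia_i$ is convex and even in each $c_i$, so it is nondecreasing in $|c_i|$.

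### Proof of Theorem 1

Let $X$ be uniform on $[q]\times\{0,1\}$, let $\varphi_1=\varphi_2=1/2$, and put $\eta=5/\sqrt q$. Take
$$\mathcal K_1((j,c),(j',c'))=\mathbb I[j=j']\,\eta^{c+c'},\qquad\mathcal K_2=0.$$
The outcome $Y(1)$ is a fair sign when $c=1$, and all other outcomes are zero. Thus $\mu=0$ and $\operatorname{SAPE}\equiv0$.

For $s\in\{0,1\}^q$, let $\pi^s_1(j,0)=\eta s_j$ and $\pi^s_1(j,1)=0$. Each of the two coordinate classes has complexity
$$\frac\eta n\sum_j\mathbb E\Big(\sum_{i:X_i=(j,0)}\rho_i\Big)_+\le\frac{\eta q\sqrt{2q}}{2n},$$
so $\mathfrak R_n(\Pi)\le4/\sqrt n$.

With probability tending to one, each of the $4q$ values of $(X,T)$ occurs between $0.9q$ and $1.1q$ times. Fix such a design. Let $n_{jc}$ count the units with $X=(j,c)$ and $T=1$, and let $N_j$ count those with $X=(j,0)$.

Multiplied by $n^2$, the objective of [13] for $\pi^s$ is $\sum_jb_j^2+\|W\|_2^2$, where
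$$b_j=\sum_{c\in\{0,1\}}\eta^c\sum_{i:X_i=(j,c),\,T_i=1}W_i\;-\;\eta s_jN_j.$$
By the KKT conditions, there is a multiplier $\lambda$ such that units with $T=2$ have weight $\lambda_+$, and units with $X=(j,c)$ and $T=1$ have weight $w_{jc}=(\lambda-\eta^cb_j)_+$.

If $b_j<0$, then $w_{j1}\le w_{j0}\le\eta N_j/n_{j0}<1$ for large $q$. Every other weight is at most $\lambda_+$. The weights average to one, so $\lambda\ge1$. At least $0.45n$ units have $T=2$, so $\lambda\le3$. There are now three cases.

- If $s_j=0$, then $b_j\ge\eta n_{j1}w_{j1}$. Hence $w_{j1}\le\lambda/(1+\eta^2n_{j1})\le1/4$.
- If $s_j=1$ and $b_j\le\lambda$, then $w_{j1}\ge(1-\eta)\lambda\ge1/2$.
- If $s_j=1$ and $b_j>\lambda$, then $w_{j0}=0$. Since $b_j>0$, we get $w_{j1}>N_j/n_{j1}>1$.

Let $S_j$ be the sum of the $n_{j1}$ random signs observed at $(j,1)$, and choose $s_j=\mathbb I[S_j>0]$. Then
$$n\,\hat\tau_{W^{\rm sep}(\pi^s)}\ge\sum_j\big(\tfrac12(S_j)_+-\tfrac14(S_j)_-\big).$$
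The summands are independent, with variance at most $q$. By Khintchine's inequality, each has mean $\frac18\mathbb E|S_j|\ge\frac18\sqrt{0.45q}>0.083\sqrt q$. By Chebyshev's inequality, the sum exceeds $0.08q^{3/2}$ with probability tending to one. The error is then at least $0.02q^{-1/2}\ge n^{-1/4}/50$. ∎

### Proof of Lemma 1

We have
$$\hat\tau_{W(\pi)}-\operatorname{SAPE}(\pi)=\frac1n\sum_{i,t}\big(W_i(\pi)\mathbb I[T_i=t]-\pi_t(X_i)\big)\mu_t(X_i)+\frac1n\epsilon^\top W(\pi).\tag{3}$$
The first term is at most $\|\mu\|\,\mathfrak B(W(\pi),\pi)$ in absolute value.

The function $F(\epsilon)=\sup_\pi|\epsilon^\top W(\pi)|$ is convex, with Lipschitz constant $\sup_\pi\|W(\pi)\|_2$. Given the design, the $\epsilon_i$ are independent and centered. Draw signs $\rho_i$, independently given $\epsilon$, with conditional means $\epsilon_i/B$. Marginally they are independent and fair, so Jensen's inequality gives $\mathbb EF(\epsilon)\le B\,\mathbb EF(\rho)$. This proves the bound in expectation, and (F5) gives the bound in probability. ∎

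### Proof of Lemma 2

Define
$$M_k(\mathcal G)=\sup\Big\{\mathbb E\sup_{g\in\mathcal G}\sum_{j=1}^Ja_j\rho_jg(z_j):\ J\le k,\ z_1,\dots,z_J\text{ distinct},\ \|a\|_2=1\Big\}.$$
This is nondecreasing in $k$. We first show that
$$\sqrt j\;\overline{\mathfrak R}_j(\mathcal G)\le M_k(\mathcal G)\le3\sqrt k\;\overline{\mathfrak R}_k(\mathcal G)\qquad(j\le k).\tag{4}$$

For the left inequality, take $j$ points and add up the signs attached to equal points. The resulting sums are independent and symmetric, and their second moments add up to $j$. Condition on their absolute values, and apply the definition of $M_k$ and Jensen's inequality.

For the right inequality, repeat each $z_j$ exactly $\lceil ka_j^2\rceil$ times. This uses at most $2k$ points. The sum of the signs at $z_j$ has mean absolute value at least $|a_j|\sqrt{k/2}$. Jensen's inequality and contraction give
$$\sqrt{k/2}\;\mathbb E\sup_g\sum_ja_j\rho_jg(z_j)\le2k\,\overline{\mathfrak R}_k(\mathcal G),$$
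which proves (4).

It remains to show $\widehat{\mathfrak C}_k(\mathcal G)\le CM$, where $M=M_k(\mathcal G)$. By passing to an arbitrarily fine net, we may assume that $\mathcal G$ is finite. By translating, we may assume $0\in\mathcal G$. Taking $J=1$ shows that $|g-g'|\le2M$ everywhere, so we may also assume $M>0$. Let $P_n$ be the empirical measure, and put $S=\lfloor\log_2k\rfloor$ and $\varepsilon_s=6M2^{-s/2}$.

*Step 1: completing partial labelings, following [1].* Let $\mathcal L\subseteq\{+,-,*\}^N$. A set of coordinates is *shattered* if every $\pm$ pattern occurs on it. Suppose that no set of size $v\le N$ is shattered. We claim that the stars can be replaced by signs so that at most $\exp(Cv\log^2(eN/v))$ distinct vectors result.

Let $\operatorname{sh}(\mathcal L)\le(eN/v)^v$ be the number of shattered sets. Let $\mathcal L_{i,\pm}$ consist of the vectors with sign $\pm$ at coordinate $i$. A set shattered by either subclass omits $i$. If both subclasses shatter it, then $\mathcal L$ also shatters its union with $\{i\}$. Hence
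$$\operatorname{sh}(\mathcal L)\ge\operatorname{sh}(\mathcal L_{i,+})+\operatorname{sh}(\mathcal L_{i,-}).$$

To complete a vector, scan its coordinates while keeping a current class, initially $\mathcal L$. At coordinate $i$, guess the sign whose subclass shatters more sets, breaking ties in a fixed way. If the vector has the opposite sign, write that sign and restrict the current class to it. Otherwise write the guess.

Each restriction at least halves $\operatorname{sh}$, which stays at least one. So there are at most $v'=v\log_2(eN/v)$ restrictions. Their positions determine the output, and there are at most $(eN/v)^{v'}$ possible sets of positions. This proves the claim.

*Step 2: covers in the supremum norm.* Let $s\le S$, and take any $N\ge2^s$ points. We claim that $\mathcal G$ splits into at most $\exp(C2^s\log^2(eN/2^s))$ cells, each of diameter at most $\varepsilon_s$ in the supremum norm on these points.

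For $s=0$, one cell suffices. For $s\ge1$, take a cell of level $s-1$, fix $g_0$ in it, and put $\eta=\varepsilon_s/2$. For each integer $|j|\le3$, let a function $g$ in the cell label a point $+$ if $g-g_0\ge(j+1)\eta$ there, $-$ if $g-g_0\le j\eta$, and $*$ otherwise.

If $2^s$ points were shattered, the expected Rademacher supremum on them would be at least $2^s\eta/2=\frac32M2^{s/2}$. This contradicts (4). So Step 1 applies with $v=2^s$ to each of the seven labelings.

Split the cell according to the seven completions. Within the cell, $|g-g_0|\le2\sqrt2\,\eta$. Two functions that differ by more than $2\eta$ at a point therefore have opposite signs there for some $j$, and are separated. The claim follows by summing the logarithms of the counts over levels $1,\dots,s$.

*Step 3: covers in $L_3(P_n)$.* Fix $s\le S$ and $p\in(0,1]$. Take a maximal subset of $\mathcal G$ in which every pair satisfies $P_n(|g-g'|>\varepsilon_s)>p$, and write its cardinality as $\exp(2^sh)$.

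Draw $N=2^s+\lceil2^{s+1}h/p\rceil$ points from $P_n$. By a union bound, with positive probability every pair differs by more than $\varepsilon_s$ at one of them. Step 2 then gives $h\le C\log^2(e(2+2h/p))$, and so $h\le C\log^2(e/p)$. By maximality, $\mathcal G$ splits into at most $\exp(C2^s\log^2(e/p))$ cells, in each of which $P_n(|g-g'|>2\varepsilon_s)\le2p$.

Apply this at level $s-i$ with $p=4^{-i}$, for $i=0,\dots,s$, and let $\mathcal Q_s$ be the common refinement. Then
$$\log|\mathcal Q_s|\le C\sum_i2^{s-i}(1+i)^2\le C2^s .$$
Two functions in the same cell satisfy $P_n(|g-g'|>2^{1+i/2}\varepsilon_s)\le2\cdot4^{-i}$ for all $i\ge0$, because the event is empty when $i>s$. Since $\sum_i2^{3i/2}4^{-i}<\infty$, they satisfy
$$\|g-g'\|_{L_3(P_n)}\le CM2^{-s/2}.\tag{5}$$

*Step 4: combining two partitions.* Apply (F3) to the functions $(x,\rho)\mapsto\rho g(x)$, with $Q$ the product of $P_n$ and a fair sign. Since $0\in\mathcal G$, (4) gives $\Sigma\le2M\sqrt k$. Fix a decomposition $\rho g=g^{(1)}+g^{(2)}$ for each $g$. Then $\|g^{(2)}\|_{L_1}\le CM/\sqrt k$. There are also partitions $\mathcal P_s$ of $\mathcal G$ with $|\mathcal P_s|\le2^{2^s}$ and
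$$\sup_g\sum_s2^{s/2}\Delta_s(g)\le CM,$$
where $\Delta_s(g)$ is the $L_2$ diameter of the first components in the cell of $g$.

Let $g,f$ share a cell of both $\mathcal P_s$ and $\mathcal Q_s$. Pointwise,
$$|g-f|\le|g^{(1)}-f^{(1)}|+\psi,\qquad\psi=\min\{|g-f|,\ |g^{(2)}-f^{(2)}|\}.$$
By the Cauchy–Schwarz inequality and (5),
$$\|\psi\|_{L_2}\le\|\psi\|_{L_1}^{1/4}\|\psi\|_{L_3}^{3/4}\le CMk^{-1/8}2^{-3s/8}.$$

Let $\mathcal G_s$ contain one function from each cell of the common refinement of $\mathcal P_s$ and $\mathcal Q_s$. Then $\log|\mathcal G_s|\le C2^s$, and for every $g$,
$$\sum_{s\le S}2^{s/2}\inf_{f\in\mathcal G_s}\|g-f\|_n\le\sum_{s\le S}\Big(2^{s/2}\Delta_s(g)+CM(2^s/k)^{1/8}\Big)\le CM .$$

Take $\mathcal G'=\bigcup_{s\le S}\mathcal G_s$. The term $s=S$ shows that every $g$ is within $CM/\sqrt k$ of $\mathcal G'$. The chaining bound in (F1), with $\mathcal G_s=\mathcal G'$ for $s>S$, shows that the Gaussian term for $\mathcal G'$ is at most $CM$. ∎

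### Proof of Theorem 2

Dividing the kernels by $\Gamma^2$ changes neither $W^*$ nor $D$, so assume $\Gamma=1$. By Lemma 1, it suffices to bound $\min\mathfrak U_\ell$. The weights used to bound this minimum may depend on $\varphi$.

Condition on $X_{1:n}$ and fix $t$. Put $\delta_i=\mathbb I[T_i=t]$, $\phi_i=\mathbb E\delta_i$, $\kappa_i=\mathcal K_t(X_i,\cdot)$, and $\|a\|_\phi^2=\sum_ia_i^2/\phi_i$. Discard the coordinates with $\phi_i=0$, on which all targets vanish. For $A\subset\mathbb R^n$, define
$$u(A)=\frac1n\inf_w\Big\{\sup_{a\in A}\Big\|\sum_i(w_i(a)-a_i)\kappa_i\Big\|+\mathbb E_\rho\sup_{a\in A}|\rho^\top w(a)|+\sqrt\ell\sup_{a\in A}\|w(a)\|_2\Big\},$$
where $w(a)$ must vanish on $\{i:\delta_i=0\}$.

Adding the weights of the $m$ treatments shows that $\min\mathfrak U_\ell$ is at most the sum over $t$ of $u(\Pi_t(X_{1:n}))$. Adding weights also shows that
$$A\subseteq A'+cA'',\ c\ge0\quad\Longrightarrow\quad u(A)\le u(A')+c\,u(A'').\tag{6}$$
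Taking $w=0$ gives
$$u(A)\le\sup_{a\in A}\Big\|\frac1n\sum_ia_i\kappa_i\Big\|\le\frac1n\sup_{a\in A}\|a\|_1.\tag{7}$$

For use in Corollary 4(c), we allow random multipliers $H_i\in[0,1]$ such that the pairs $(H_i,\delta_i)$ are independent over $i$. Write $HA=\{(H_ia_i)_i:a\in A\}$. The theorem itself needs only $H\equiv1$.

*Step 1: one vector.* Fix $a$ and $y>0$. We claim that, with probability at least $1-3e^{-y}$, some $w$ supported on $\{i:\delta_i=1\}$ satisfies
$$\Big\|\sum_i(w_i-H_ia_i)\kappa_i\Big\|\le4\sqrt y\,\|a\|_\phi,\qquad\|w\|_2\le\sqrt3\,\|a\|_\phi.\tag{8}$$

Normalize so that $\|a\|_\phi=1$, and let $I=\{i:|a_i|/\phi_i\le y^{-1/2}\}$. Set $w_i=(\mathbb EH_i)\,a_i\delta_i/\phi_i$ on $I$, and $w_i=0$ elsewhere. The coordinates outside $I$ contribute at most
$$\sum_{i\notin I}|a_i|\le\sqrt y\sum_ia_i^2/\phi_i=\sqrt y.$$

For $i\in I$, the vectors $\zeta_i=(w_i-H_ia_i)\kappa_i$ are independent and centered. The numbers $w_i$ and $H_ia_i$ have the same sign, so $\|\zeta_i\|\le y^{-1/2}$ and $\sum_i\mathbb E\|\zeta_i\|^2\le2$. By (F4), $\|\sum_i\zeta_i\|\le3\sqrt y$ except with probability $2e^{-y}$.

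Finally, $yw_i^2\in[0,1]$ and $\sum_i\mathbb Ew_i^2\le1$. Hence $\mathbb Ee^{y\|w\|_2^2}\le e^{(e-1)y}$, which gives $\mathbb P(\|w\|_2^2>3)\le e^{-y}$.

*Step 2: a fixed set.* We claim that, for bounded nonrandom $A$, with probability at least $1-e^{-\ell}$,
$$u(HA)\le\frac Cn\Big(\mathsf g(A/\sqrt\phi)+\sqrt\ell\,\sup_{a\in A}\|a\|_\phi\Big).\tag{9}$$

By (6), (7), and approximation, we may take $A$ finite. Use (F1) to choose sets $A_s$ for the norm $\|\cdot\|_\phi$, with $A_s=A$ for large $s$. Let $a^{(s)}$ be a nearest point to $a$ in $A_s$. Choose $s_0$ with $\ell\le2^{s_0}<2\ell$, and write
$$a=\sum_{s\ge s_0}v_s(a),\qquad v_{s_0}(a)=a^{(s_0)},\qquad v_s(a)=a^{(s)}-a^{(s-1)}\quad(s>s_0).$$
Then $L:=\sup_a\sum_s2^{s/2}\|v_s(a)\|_\phi$ is at most $C$ times the bracket in (9).

There are at most $2^{2^{s+1}}$ links $v_s(a)$ at level $s$. Apply Step 1 to each of them with $y=2^{s+2}$, obtaining weights $w^s(v)$. The total probability of failure is at most
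$$3\sum_{s\ge s_0}2^{2^{s+1}}e^{-2^{s+2}}\le e^{-\ell}.$$

Give the target $(H_ia_i)_i$ the weights $\sum_sw^s(v_s(a))$. By (8), the first and third terms in the definition of $u$ are at most $CL$. The second is at most $\sqrt3\,L\,\mathbb E_\rho Z$, where
$$Z=\sup_{s,v}\frac{|\rho^\top w^s(v)|}{2^{s/2}\|w^s(v)\|_2}.$$
Hoeffding's inequality gives $\mathbb P_\rho(Z>z)\le2\sum_s2^{2^{s+1}}e^{-z^22^{s-1}}$, so $\mathbb E_\rho Z\le C$. This proves (9).

*Step 3: the unit ball.* Under Assumption 3, $\|a\|_\phi\le\sqrt{\alpha n}\,\|a\|_n$. Let $\mathbb B=\{a:\|a\|_n\le1\}$, and let $G$ be a standard Gaussian vector in the span of the $\kappa_i$. The image of $\mathbb B$ under $a\mapsto\frac1n\sum_ia_i\kappa_i$ has Gaussian width
$$\mathbb E\Big(\frac1n\sum_i\langle G,\kappa_i\rangle^2\Big)^{1/2}\le1.$$
By Sudakov's bound, there is a set $V\subset\mathbb B$ with $\log|V|\le Ck$ whose image is a $k^{-1/2}$-net of the image of $\mathbb B$. It depends only on $X_{1:n}$, and $\mathsf g(V/\sqrt\phi)\le C\sqrt{\alpha nk}$.

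Apply (9) to $V$ with all multipliers equal to one, and apply (7) to the rounding errors. With probability at least $1-e^{-\ell}$,
$$u(\mathbb B)\le u(V)+k^{-1/2}\le C\sqrt{\alpha/n}\,\big(\sqrt k+\sqrt\ell\big).\tag{10}$$

*Step 4: part (a).* Let $A=\Pi_t(X_{1:n})$ and $r_t=\sup_{\pi,x}|\pi_t(x)|$. Choose $A'\subseteq A$ nearly attaining $\widehat{\mathfrak C}_k(\Pi_t)$, and replace it by its closure. Let $\Delta\le2r_t$ be the largest $\|\cdot\|_n$-distance from a point of $A$ to $A'$. Then $HA\subseteq HA'+\Delta\mathbb B$.

By contraction, $\mathsf g(A'/\sqrt\phi)\le\sqrt\alpha\,\mathsf g(A')$. Combining (6), (9), and (10) gives, with probability at least $1-2e^{-\ell}$,
$$u(HA)\le C\sqrt{\alpha/n}\,\big(\widehat{\mathfrak C}_k(\Pi_t)+r_t\sqrt\ell\big).\tag{11}$$
Summing over $t$ and applying Lemma 1 gives the first inequality of (a). Lemma 2 gives the second.

*Step 5: part (b).* Apply (F2) to $A/\sqrt\phi$, and put $b=\mathsf b(A/\sqrt\phi)=n\widehat{\mathfrak R}_n(\Pi_t/\sqrt{\varphi_t})$. After unused points are discarded, every point of $A_1$ has Euclidean norm at most $\sup_A\|a\|_\phi+Cb$. Apply (9) to $\sqrt\phi A_1$ and (7) to $\sqrt\phi A_2$. With probability at least $1-e^{-\ell}$,
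$$u(A)\le\frac{C\sqrt\ell}n\Big(b+\sup_{a\in A}\|a\|_\phi\Big).\tag{12}$$
Summing over $t$ and applying Lemma 1 gives (b).

The exceptional events, including that of Lemma 1, have total probability at most $(3m+1)e^{-\ell}\le\nu$. For the bounds in expectation, note that $u$ is nondecreasing in $\ell$. So (11) and (12), taken over all $\ell\ge1$, are tail bounds for its value at $\ell=1$. Integrate them for each $t$ and apply Lemma 1. ∎

### Proof of Corollary 3

Taking $\mathcal G'$ to be a single function gives $\widehat{\mathfrak C}_k(\Pi_t)\le\sqrt k$. Inequality (11) does not use Assumption 2. Hence, with probability tending to one, $\mathfrak U_\ell(W^*)\le C\Gamma m\sqrt\alpha\,n^{-1/4}$. The last term of (1) then gives $\sup_\pi\|W^*(\pi)\|_2\le Cm\sqrt{\alpha n}$.

Fix $f$ with $\|f\|<\infty$, and write $\mu=f+(\mu-f)$ in (3). The proof of Lemma 1 and the Cauchy–Schwarz inequality give
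$$\operatorname{Err}(W^*)\le o_p(1)+(Cm\sqrt\alpha+1)\sum_t\|\mu_t-f_t\|_n .$$
The last sum converges to $\sum_t\|\mu_t-f_t\|_{L_2(P_X)}$, which can be made arbitrarily small. ∎

### Proof of Corollary 4

(a) The sample regret is at most twice the evaluation error for $\Pi-\pi^0$. This class has the same complexities as $\Pi$. By (4), it has $r\le2\sum_tM_k(\Pi_t)\le6\sqrt k\,\overline{\mathfrak R}_k(\Pi)$. Apply Theorem 2(a) in expectation.

(b) For any fixed $\pi\in\Pi$,
$$\mathbb E[\operatorname{PAPE}(\hat\pi)-\operatorname{PAPE}(\pi)]\le\mathbb E\,\widehat R_\Pi(\hat\pi)+\mathbb E\sup_\Pi(\operatorname{PAPE}-\operatorname{SAPE}).$$
Since $|\mu_t|\le\Gamma\|\mu\|$, symmetrization and contraction bound the last term by $2\Gamma\|\mu\|\mathfrak R_n(\Pi)$.

(c) Run the procedure on $n+1$ iid units, with all $n+1$ bits $H_i$ fair, and call the selected policy $\pi'$. Conditionally on $H_{n+1}=1$, this is the procedure that defines $\tilde\pi(X_{n+1})$. By exchangeability, for any fixed $\pi\in\Pi$,
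$$\tfrac12\,\mathbb E[\operatorname{PAPE}(\tilde\pi)-\operatorname{PAPE}(\pi)]=\mathbb E\,\frac1{n+1}\sum_{i,t}H_i(\pi'_t-\pi_t)(X_i)\,\mu_t(X_i).$$
The right side is at most twice the expected uniform evaluation error for the targets $H_i(\pi-\pi^0)(X_i)$.

Lemma 1 applies with $H$ included in the design. Inequality (11) applies with $\delta_i=(1-H_i)\mathbb I[T_i=t]$, sample size $n+1$, and overlap constant $2\alpha$. The corresponding parameter $k'=\lceil\sqrt{(n+1)/(2\alpha)}\,\rceil$ is at most $k$. By Lemma 2 and (4), the expected error is at most
$$CD\sqrt{\alpha/n}\sum_tM_k(\Pi_t)\le CD\,\overline{\mathfrak R}_k(\Pi)/\sqrt k.\qquad∎$$

### Proof of Theorem 5

The upper bounds follow from Theorem 2 and Corollary 4(a).

For the lower bounds, fix $t$ and put $M=M_k(\Pi_t)$. Choose distinct points $z_1,\dots,z_J$, with $J\le k$, and a unit vector $a$ that attain at least $M/\sqrt2$ in the definition of $M$. With $c=1/40$, set
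$$\mathbb P(X=z_j)=p_j=\tfrac12\big(a_j^2+1/J\big),\qquad h_j=\frac c{k\sqrt{p_j}}.$$
Then $\sum_jh_j^2\le2c^2$ and $\sum_jp_j^2h_j^2=c^2/k^2$. Let $\varphi_t=1/\alpha$, and divide the remaining probability equally among the other treatments. Assumption 3 holds because $\alpha\ge m$.

Draw independent fair signs $\sigma_j$. At $z_j$, let $Y(t)\in\{\pm B/2\}$ have mean $-Bh_j\sigma_j$, and let all other outcomes be zero. The residuals are bounded by $B$. Take a Gaussian kernel whose bandwidth is small enough that its Gram matrix on $z_{1:J}$ is at least $I/2$. The minimum-norm interpolant of the means then has norm at most $2cB\le B$.

Let $\hat p_j$ be the empirical frequency of $z_j$. By Jensen's inequality and contraction,
$$\mathbb E\sup_\pi\big(-\operatorname{SAPE}(\pi)\big)\ge B\,\mathbb E\sup_\pi\sum_jp_jh_j\sigma_j\pi_t(z_j)\ge\frac{cBM}{2k}.\tag{13}$$

Let $\beta_j=\mathbb E[\sigma_j\mid\text{data}]$. Given the design, the $\beta_j$ are independent and symmetric. Conditioning also on their absolute values shows that every learner with values in $\Pi$ satisfies
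$$\mathbb E\big[-\operatorname{SAPE}(\hat\pi)\big]\le B\,\mathbb E\sup_\pi\sum_j\hat p_jh_j\beta_j\pi_t(z_j)\le BM\Big(\mathbb E\sum_j\hat p_j^2h_j^2\beta_j^2\Big)^{1/2}.\tag{14}$$

Let $n_j$ count the units with $(X,T)=(z_j,t)$. Each of their outcomes has Kullback–Leibler divergence at most $4h_j^2$ from a fair coin. So, given the design, the mutual information between $\sigma_j$ and the data is at most $4n_jh_j^2$. Pinsker's inequality gives $\mathbb E[\beta_j^2\mid\text{design}]\le8n_jh_j^2$. Since $\mathbb E[n_j\mid X_{1:n}]=n\hat p_j/\alpha\le k^2\hat p_j$, we obtain
$$\mathbb E[\beta_j^2\mid X_{1:n}]\le8c^2\hat p_j/p_j.$$
Also $np_j\ge n/(2k)\ge1/2$, so
$$\mathbb E\hat p_j^3\le p_j^3+3p_j^2/n+p_j/n^2\le11p_j^3.$$
The right side of (14) is therefore at most $\sqrt{88}\,c^2BM/k\le10c^2BM/k$. Subtracting (14) from (13) and using (4) gives
$$\mathbb E\,\widehat R_\Pi(\hat\pi)\ge\frac{BM}{160\,k}\ge\frac B{160}\,\frac{\overline{\mathfrak R}_k(\Pi_t)}{\sqrt k}.$$
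Some value of $\sigma$ has regret at least this average. Choosing the $t$ with the largest complexity proves the regret bound. The same argument with $p_j$ in place of $\hat p_j$ in the policy values proves it for population regret.

Minimizing any evaluator over $\Pi$ gives a learner whose sample regret is at most twice the uniform error. Hence $\mathcal M_n^{\rm eval}\ge\mathcal M_n^{\rm reg}/2$.

For the term $1/k$, fix $\pi\in\Pi$, a point $z_1$, and a treatment $t$ with $\pi_t(z_1)\ge1/m$. Use the construction above with $J=1$, so that $h_1=c/k$ and $\mathbb E|\beta_1|\le\sqrt8\,c<1/2$. The Bayes absolute error for $\operatorname{SAPE}(\pi)$ is
$$Bh_1\pi_t(z_1)\,\mathbb E(1-|\beta_1|)\ge\frac{cB}{2mk}.$$
The larger of the two lower bounds on $\mathcal M_n^{\rm eval}$ is at least their average, which completes the proof. ∎
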